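# The Resolution Limit of Pólya Frequency Mixture Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider lower confidence bounds for the number of components of a location mixture whose component density is an unknown Pólya frequency function. Mode-hunting and the upcrossing procedure of Walther find no signal when such a mixture is log-concave. It is shown that a neighborhood bound, valid for every sample size, is consistent for every finite mixture in the model and has the minimax optimal resolution. For a fixed number $k$ of components with weights at least $p\ge n^{-\kappa}$, where $\kappa>0$ depends on $k$, the critical separation is
$$\log(1/p)\,\log(p^{-1}\log n)\,(\log n)^{-3/2}$$
standard deviations of the mixture, up to constants depending on $k$. For fixed $k\ge2$ and bounded second moment, the minimax rate for estimating the mixing distribution in Wasserstein distance is $\log\log n/(\log n)^{3/2}$.

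Keywords: mixture complexity, Pólya frequency function, propagation of smallness, minimax.

## 1 Introduction

When a sample comes from a heterogeneous population, one wants to know how many subpopulations the data force one to accept. We study this question for an iid sample $X_1,\dots,X_n$ from
$$f(x)=(g\star\mu)(x)=\sum_{j=1}^k p_j\,g(x-t_j),\qquad g\in PF_\infty .\tag{1}$$
The mixing distribution $\mu=\sum p_j\delta_{t_j}$ and the Pólya frequency density $g$ are both unknown. Unless stated otherwise, $g$ is centered to have mean zero. Write $\mathcal M_k$ for the densities (1) with at most $k$ components, and $K(f)=\min\{k:f\in\mathcal M_k\}$ for the mixture complexity.

For parametric components the limits of inference are well understood. Minimax rates for $\mu$ are given in [9, 19]. For standard normal components and fixed $k$, it is shown in [7] that closely spaced atoms of weight at least $p$ can be counted down to a separation of order $(np^2)^{-1/(4k-4)}$.

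Nonparametric procedures usually count modes [16, 8, 4] or test for log-concavity [17, 5]. Walther [18] obtains an asymptotic lower confidence bound for $K(f)$ in model (1) by counting upcrossings. His main result is that this bound attains the sharp minimax threshold for bimodality, although it also reacts to some unimodal mixtures. All these procedures look for features that a log-concave density does not have. On the other hand, Balabdaoui and Butucea [1] proved that $k$, $\mu$ and $g$ are identifiable in (1). So the information is present for log-concave mixtures as well. We know of no earlier result on the rate at which it can be extracted.

Section 2 proves a quantitative form of identifiability and applies it to a confidence bound that holds for every $n$. Section 3 contains the main result and the comparison with [18]. Optimality against multimodal alternatives is replaced by rate optimality against all $k$-component mixtures in the model with a given separation and minimal weight. Here $k$ is arbitrary but fixed, and the weights may decrease like a small power of $n$. For fixed weights the detectable separation tends to zero. The longer proofs are in section 4.

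## 2 Confidence bounds for mixtures

A density $g$ is in $PF_\infty$ if $\det\|g(x_i-y_j)\|\ge0$ for all increasing finite sequences $(x_i)$, $(y_j)$ of equal length. Such a density is log-concave. By Schoenberg's theorem [15], the centered members of $PF_\infty$ are exactly the densities with characteristic function
$$\phi_g(z)=e^{-\sigma^2z^2/2}\prod_j\frac{e^{-ia_jz}}{1-ia_jz},\qquad a_j\in\mathbf R,\quad 0<\operatorname{var}(g)=\sigma^2+\sum_ja_j^2<\infty .\tag{2}$$
Thus $\phi_g$ is analytic and has no zeros in $\operatorname{Re}z>0$. Since $|1-iaz|\ge \operatorname{Re}z/|z|$ for real $a$, (2) gives
$$|\phi_g(t)|\ge e^{-\operatorname{var}(g)t^2/2}\quad(t\in\mathbf R),\qquad \Big|\frac{\phi_g'(z)}{\phi_g(z)}\Big|\le\operatorname{var}(g)\frac{|z|^2}{\operatorname{Re}z}\quad(\operatorname{Re}z>0).\tag{3}$$

Let $F_\mu$ be the distribution function of $\mu$. Write $d$ for the supremum distance between distribution functions, and $\mathcal W(\mu,\nu)=\int|F_\mu-F_\nu|$ for the Wasserstein distance. Let $\mathcal M_k^1$ consist of the members of $\mathcal M_k$ with second moment at most 1. Positive constants $c,C$ may change from line to line and depend only on $k$, unless indicated otherwise.

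**Theorem 1** *For every $k$ there are $c,C,\varepsilon_0>0$ with the following property. Let $f=g\star\mu$ and $\tilde f=\tilde g\star\nu$ be in $\mathcal M_k^1$, with $d(f,\tilde f)\le\varepsilon\le\varepsilon_0$. Set $L=\log(1/\varepsilon)$ and let $L\le b\le\varepsilon^{-c}$. Then on every open interval $I$ that contains no atom of $\mu$ or $\nu$,*
$$|F_\mu-F_\nu|\le C\exp\Big(-c\,|I|\,\frac{L^{3/2}}{\log b}\Big)+\frac1b .\tag{4}$$
*In particular, $\mathcal W(\mu,\nu)\le CL^{-3/2}\log L$.*

The proof rests on two lemmas, which are proved in section 4. The first carries smallness along the real axis, with constants that do not depend on the frequencies.

**Lemma 1** *Let $W(z)=\sum_{j=1}^mh_j(z)e^{i\lambda_jz}$, where the $\lambda_j$ are real and the $h_j$ are analytic with $|h_j|\le1$ in $\operatorname{Re}z>0$. Let $N,R>0$ and $0<\beta\le1$. If $|W|\le e^{-N}$ on $[R,(1+\beta)R]$, then*
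$$|W(x)|\le Ce^{-cNR/x}\quad\text{for all }x\ge R,$$
*where $c,C$ depend only on $m$ and $\beta$.*

The second turns smallness at one scale into a comparison of two mixing distributions.

**Lemma 2** *For every $k$ there are $A,B_*,C\ge1$ such that the following holds for $B\ge B_*$. Let $\mu,\nu$ be probability measures with at most $k$ atoms each, all located in $[-B,B]$ and of weight at least $1/B$. Suppose that their means differ by at most 1, and let $P,Q$ be their characteristic functions. Let $h$ be analytic with $|h|\le B$ on $|z-2|\le1$. If*
$$W:=P'Q-PQ'+hPQ\tag{5}$$
*satisfies $|W|\le B^{-A}$ on $[1,3]$, then $|F_\mu-F_\nu|\le Ce^{-|I|/128}+B^{-2}$ on every open interval $I$ free of atoms of $\mu$ and $\nu$.*

**Proof of theorem 1:** We take $\varepsilon_0$ small enough whenever needed. Write $\mu=\sum p_j\delta_{t_j}$ and $\nu=\sum q_l\delta_{s_l}$, so that $p_jt_j^2\le1$ and $q_ls_l^2\le1$.

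By Chebyshev's inequality, $\mathcal W(f,\tilde f)\le\int\min(\varepsilon,x^{-2})\,dx=4\sqrt\varepsilon$. Hence the means of $\mu$ and $\nu$ differ by at most $4\sqrt\varepsilon$, and $|\phi_f(t)-\phi_{\tilde f}(t)|\le4|t|\sqrt\varepsilon$. The second derivative of $\phi_f-\phi_{\tilde f}$ is bounded by 2. Taylor's formula with step $\varepsilon^{1/4}$ therefore bounds the first derivative by $C(1+|t|)\varepsilon^{1/4}$.

Define $W$ by (5), with $P=\phi_\mu$, $Q=\phi_\nu$ and $h=\phi_g'/\phi_g-\phi_{\tilde g}'/\phi_{\tilde g}$. Then
$$\phi_g\phi_{\tilde g}W=\phi_f'\phi_{\tilde f}-\phi_f\phi_{\tilde f}',$$
and (3) yields $|W(t)|\le C(1+t)\varepsilon^{1/4}e^{t^2}$ for $t>0$. With $R=\sqrt L/8$, this is at most $e^{-L/8}$ on $(0,2R+1]$. Also
$$W(z)=\sum_{j,l}p_jq_l\big(i(t_j-s_l)+h(z)\big)e^{i(t_j+s_l)z},$$
and by (3) each coefficient is bounded by $4|z|^2$ for $\operatorname{Re}z\ge1$. Lemma 1, applied to $W(z+1)/(4(z+1)^2)$, gives $|W(t)|\le Ct^2\exp(-cL^{3/2}/t)$ for $t\ge R+1$.

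Set $T=L^{3/2}/(\Lambda\log b)$, where $\Lambda=\Lambda(k)\ge1$ is chosen below. If $L\le b\le\varepsilon^{-1/\Lambda}$, then $R+1\le\sqrt L\le T\le b^{3/2}$. Hence
$$|W|\le Cb^{3-c\Lambda}\quad\text{on }[T,3T],\tag{6}$$
with $c,C$ independent of $\Lambda$.

Next we remove light atoms. Let $B_0=b^4$ and $B_{i+1}=B_i^{2A+2}$, with $A$ from lemma 2. One of the $2k+1$ disjoint intervals $[1/B_{i+1},1/B_i)$, $0\le i\le2k$, contains no weight of $\mu$ or $\nu$. Set $B=B_i$ for this $i$, so that $b^4\le B\le b^C$.

In each measure, transfer all weights below $1/B$ to the heaviest atom, which lies in $[-\sqrt k,\sqrt k]$. A transferred weight $p_j$ satisfies $p_j|t_j|\le\sqrt{p_j}<B^{-A-1}$. So the distribution functions, the means, and $P,P',Q,Q'$ on the real line change by at most $CB^{-A-1}$. On $[T,3T]$ we have $|h|\le6T$, so $W$ changes there by at most $CTB^{-A-1}$. The remaining atoms lie in $[-\sqrt B,\sqrt B]$.

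Now multiply all locations by $T$ and replace $h(z)$ by $Th(Tz)$. This turns $W(z)$ into $TW(Tz)$. The atoms lie in $[-B,B]$, the means differ by at most 1, and $|Th(Tz)|\le18T^2\le B$ for $|z-2|\le1$. By (6), the new $W$ is bounded on $[1,3]$ by
$$CTb^{3-c\Lambda}+CT^2B^{-A-1}\le B^{-A},$$
provided $\Lambda$ is large enough. Lemma 2 shows that the original measures satisfy
$$|F_\mu-F_\nu|\le Ce^{-T|I|/128}+B^{-2}+CB^{-A-1}$$
on $I$, which proves (4).

For the last claim take $b=L^4$. The atoms cut $(-L^2,L^2)$ into at most $2k+1$ intervals, and we integrate (4) over each of them. Outside we use $|F_\mu-F_\nu|(x)\le x^{-2}$. □

We apply theorem 1 to a neighborhood procedure in the sense of Donoho [3]. Let $F_n$ be the empirical distribution function, fix $\alpha\in(0,1)$, and set
$$\hat K_n:=\min\Big\{k:\ \inf_{f\in\mathcal M_k}d(F_n,f)\le\sqrt{\frac{\log(2/\alpha)}{2n}}\Big\},\qquad\min\emptyset:=\infty .$$
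Its level follows at once from the inequality of [12],
$$P_f\big(d(F_n,f)>x\big)\le2e^{-2nx^2}\qquad(x>0).\tag{7}$$
The construction is standard. What is new is its sensitivity.

**Theorem 2** *(1) If $f$ is given by (1), then $P_f(\hat K_n>K(f))\le\alpha$ for every $n$, and $P_f(\hat K_n<K(f))\to0$.*

*(2) For every $k\ge2$ and all large $n$,*
$$c\,\frac{\log\log n}{(\log n)^{3/2}}\le\inf_{\hat\mu}\ \sup_{f=g\star\mu\in\mathcal M_k^1}E_f\,\mathcal W(\hat\mu,\mu)\le C\,\frac{\log\log n}{(\log n)^{3/2}},$$
*where the infimum is over all estimators.*

**Remarks:**

1. Letting $\varepsilon\to0$ in theorem 1 recovers the identifiability theorem of [1]. Analytic continuation is also the basis of deconvolution with unknown noise in [6], where the information comes from a multivariate structure.

2. The bound $\hat K_n$ is affine invariant. It needs no bandwidth and no knowledge of $k$, the weights or the separation. Its evaluation is a nonconvex problem, for which we do not offer an efficient algorithm.

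## 3 Comparison with the upcrossing approach

The procedure of [18] counts significant upcrossings of linear combinations of a Gaussian kernel estimate and its derivative. By theorem 4 of that paper, the population versions of these curves have no upcrossing when $f$ is log-concave. This is the case whenever $g$ is standard normal and the $t_j$ lie in an interval of length 2. Indeed, $(\log f)''(x)+1$ is then the posterior variance of the location given $x$, which is at most 1.

A heuristic indicates how much further one can go. The data determine $\phi_f$, with an error that is a negative power of $n$ relative to $\phi_g$, at frequencies up to a multiple of $\sqrt{\log n}$. Two atoms at distance $\Delta$ produce a zero of $\phi_f$ at a frequency $T\asymp1/\Delta$, and $\phi_g$ has no zeros. Observing this zero directly requires $\Delta\gtrsim(\log n)^{-1/2}$. But analytic continuation gives information at $T$ with an error of about $T^2\exp(-c(\log n)^{3/2}/T)$. This stays small until $T$ is of order $(\log n)^{3/2}/\log\log n$.

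The next theorem confirms this rate and gives its dependence on the weights. For $k\ge2$ and $0<p\le1/k$, let $\mathcal F_k(p,\Delta)$ be the set of mixtures (1) with $k$ components such that
$$\min_jp_j\ge p,\qquad\min_{j\ne l}|t_j-t_l|\ge\Delta\,\operatorname{sd}(f).$$
No further condition is imposed on $g\in PF_\infty$. Set
$$\rho(n,p):=\frac{\log(1/p)\,\log(p^{-1}\log n)}{(\log n)^{3/2}} .$$

**Theorem 3** *For every $k\ge2$ there are $c,C,\kappa>0$ such that the following holds whenever $n^{-\kappa}\le p_n\le1/k$.*

*(1) Let $\Psi_n$ be any sequence of procedures with $\overline{\lim}_n\sup_{g\in PF_\infty}P_g(\Psi_n\text{ declares mixing})\le\alpha$. If $0<\Delta_n\le c\rho(n,p_n)$, then*
$$\overline{\lim_{n\to\infty}}\ \inf_{f\in\mathcal F_k(p_n,\Delta_n)}P_f(\Psi_n\text{ declares mixing})\le\alpha .$$

*(2) If $\Delta_n\ge C\rho(n,p_n)$, then $P_f(\hat K_n\ge k)\to1$ uniformly in $f\in\mathcal F_k(p_n,\Delta_n)$.*

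Below the threshold no procedure of uniform level can be relied on to find even two components. Above it, $\hat K_n$ finds all $k$. For fixed $p$ the threshold has order $\log\log n/(\log n)^{3/2}$, so part (2) covers the log-concave normal mixtures above, even with separations that tend to zero. For $p=n^{-\gamma}$ with $0<\gamma\le\kappa$ the threshold has order $\sqrt{\log n}$. Unlike the bimodality threshold in [18], it is determined only up to constants.

The alternatives in the main theorem of [18] are uniformly bounded densities on $[0,1]$ with a sufficiently deep dip. As a detector of mixing, $\hat K_n$ has full asymptotic power there too, whatever the depth of the dip.

**Proposition 1** *For every $M<\infty$, $P_f(\hat K_n\ge2)\to1$ uniformly over densities $f\le M$ supported on $[0,1]$.*

This does not contradict the lower bound in [18]. Its null density is the uniform, which is unimodal but not in $PF_\infty$. The proposition also shows the price of the added sensitivity: $\hat K_n$ relies on model (1) more heavily than a count of modes or upcrossings does.

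## 4 Appendix

We use three classical results.

**(a)** *Two-constants theorem* [14]. Let $F$ be analytic with $|F|\le1$ in a bounded domain, and let $|F|\le\eta$ on a part of the boundary. Then $|F(z)|\le\eta^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of that part.

**(b)** *Turán–Nazarov inequality* [13]. Let $S(x)=\sum_{j=1}^mc_je^{i\lambda_jx}$ with real $\lambda_j$. If $J$ is an interval and $E\subset J$ has positive measure, then $\sup_J|S|\le(C_0|J|/|E|)^{m-1}\sup_E|S|$, with $C_0$ absolute.

**(c)** *Minimum modulus theorem* [10, Ch. I, Theorem 11]. Let $F$ be analytic on $|z|\le2eR$, with $F(0)=1$ and $|F|\le M$. Then $|F|\ge M^{-C_0}$ on $|z|\le R$, outside discs whose radii sum to at most $R/16$. Again $C_0$ is absolute.

The following lemma separates two groups of frequencies.

**Lemma 3** *Let $W(z)=\sum_{j=1}^mh_j(z)e^{i\lambda_jz}$ with $\lambda_1\le\dots\le\lambda_m\le\lambda_1+\delta$. Suppose that $x$ is real, that the $h_j$ are analytic with $|h_j|\le1$ on $|z-x|\le r$, and that $|W|\le\eta$ on $[x-r,x+r]$. If $\gamma:=\lambda_{l+1}-\lambda_l>0$, then*
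$$\Big|\sum_{j\le l}h_j(x)e^{i\lambda_jx}\Big|\le\delta r\eta+me^{-\gamma r/4}.$$

**Proof of lemma 3:** For real $\omega$ with $|\omega|\ge\gamma/2$ we have
$$\Big|\frac1{\pi i}\,\mathrm{p.v.}\!\int_{-r}^rh_j(x+s)e^{i\omega s-\gamma s^2/(4r)}\frac{ds}s-\operatorname{sign}(\omega)h_j(x)\Big|\le e^{-\gamma r/4}.\tag{8}$$
To see this for $\omega>0$, close the contour by the semicircle $s=re^{i\tau}$, $0\le\tau\le\pi$. On it the real part of the exponent is at most
$$-\frac{\gamma r}2\sin\tau-\frac{\gamma r}4(1-2\sin^2\tau)\le-\frac{\gamma r}4 .$$
For $\omega<0$ use the lower semicircle.

Let $u=\lambda_1-\gamma/2$ and $v=\lambda_l+\gamma/2$. Apply (8) with $\omega=\lambda_j-u$ and with $\omega=\lambda_j-v$. It follows that the sum in the lemma differs by at most $me^{-\gamma r/4}$ from
$$\frac1{2\pi i}\int_{-r}^rW(x+s)\,\frac{e^{-ius}-e^{-ivs}}s\,e^{-\gamma s^2/(4r)}\,ds .$$
This is bounded in modulus by $(v-u)r\eta/\pi\le\delta r\eta$. □

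**Proof of lemma 1:** We first show that there is $\theta=\theta(\beta)\in(0,1)$ with the following property. If $x\ge R$, if $F$ is analytic with $|F|\le1$ on $\Omega=\{\operatorname{Re}z>0,\ |z|<4x\}$, and if $|F|\le e^{-N}$ on $[R,(1+\beta)R]$, then
$$|F(x)|\le e^{-\theta NR/x}.\tag{9}$$
Let $a=3R/2$. Applying (a) in the disc $|z-a|<R$, slit along the given interval, shows that $|F|\le e^{-\theta N}$ for $|z-a|\le R/2$. This settles $x\le2R$. For $x>2R$ consider
$$\Gamma(z)=\log\Big|\frac{z+a}{z-a}\Big|-\log\Big|\frac{16x^2+az}{16x^2-az}\Big| .$$
This function is harmonic in $\Omega\setminus\{a\}$, vanishes on $\partial\Omega$, and is at most $\log7$ on $|z-a|=R/2$. The maximum principle gives $\log|F(x)|\le-\theta N\Gamma(x)/\log7$. Since
$$\Gamma(x)=2\operatorname{artanh}\frac ax-2\operatorname{artanh}\frac a{16x}\ge\frac{15a}{8x}\ge\frac Rx\log7,$$
(9) follows.

We now use induction on $m$, for all $\beta$ simultaneously. Inductions that distinguish narrow from wide spectra are familiar from [13]. Order the frequencies and set $\delta=\lambda_m-\lambda_1$. Applying (9) to $We^{-i\lambda_1z}/(me^{4\delta x})$ gives
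$$|W(x)|\le m\exp(4\delta x-\theta NR/x),\qquad x\ge R.\tag{10}$$
This proves the lemma if $\delta=0$, and in particular if $m=1$. Otherwise set
$$x_*=\sqrt{\frac{\theta NR}{8\delta}},\qquad S=\max(R,x_*/2),\qquad N'=\frac{\theta NR}{4S}.$$
By the hypothesis if $S=R$, and by (10) if $S=x_*/2$,
$$|W(x)|\le me^{-\theta NR/(2x)}\quad\text{for }R\le x\le(1+\beta)S.\tag{11}$$
In particular $|W|\le me^{-N'}$ on $[S,(1+\beta)S]$. Moreover $S\ge x_*/2$ implies $N'\le8\delta S$, so $r:=\beta N'/(32\delta)\le\beta S/4$.

Split $W=W_-+W_+$ at a largest gap between consecutive frequencies, which has length at least $\delta/m$. Lemma 3 gives
$$|W_-|\le\frac{mN'}{32}e^{-N'}+me^{-\beta N'/(128m)}\quad\text{on }[(1+\beta/4)S,(1+3\beta/4)S].$$
Hence $|W_\pm|\le3me^{-\beta N'/(128m)}$ there. This interval contains $[R',(1+\beta/4)R']$, where $R'=(1+\beta/4)S$.

Each of $W_\pm/(3m)$ has fewer than $m$ terms. So the induction hypothesis yields $|W(x)|\le Ce^{-cN'R'/x}$ for $x\ge R'$. As $N'R'\ge\theta NR/4$, this is the required bound. The range $R\le x\le R'$ is covered by (11). □

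**Proof of lemma 2:** Write $D_s=\{|z-2|\le s\}$ and $z=x+iy$. Set $P^*(z)=P(iy)$ and $Q^*(z)=Q(iy)$. These functions are positive and dominate $|P|$ and $|Q|$. They change by at most a factor $e^s$ over a distance $s/B$. We take $B_*$ large whenever needed. Constants that appear before the choice of $A$ do not depend on $A$.

*Step 1: $W$ is small on a disc.* Let $\lambda$ be the sum of the leftmost atoms of $\mu$ and $\nu$. The function $We^{-i\lambda z}$ is bounded by $3B$ on the upper half of $D_1$, and by $B^{-A}$ on the diameter. By (a) it is bounded by $3B^{1-\theta A}$ on the upper half of $D_{1/2}$, where $\theta>0$ is absolute. The lower bound on the weights gives $|e^{i\lambda z}|\le B^2P^*Q^*$. In the lower half we argue with the rightmost atoms. Thus
$$|W|\le3B^{3-\theta A}P^*Q^*\quad\text{on }D_{1/2}.\tag{12}$$

*Step 2: integration around the zeros of $PQ$.* Let $w$ be a point of the grid $2+B^{-1}(\mathbf Z+i\mathbf Z)$ in $D_{1/3}$. On the horizontal line through $w$, the function $PQ$ is an exponential sum with at most $k^2$ terms. Its value at $x=0$ is $P^*Q^*(w)$. By (b) with $J=[0,3]$, there is a point $w'$ on this line with $|w'-w|\le1/B$ and $|PQ(w')|\ge B^{-C}P^*Q^*(w)$.

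Apply (c) to $PQ(w'+\cdot)/PQ(w')$ with $R=3/B$. The diameters of the exceptional discs sum to less than $1/(2B)$. So there is a circle with center $w$ and radius in $[1/B,3/(2B)]$ on which $|PQ|\ge B^{-C}P^*Q^*$.

The circles of adjacent grid points intersect. Hence their union $\Sigma$ is connected, and its length is at most $CB$. It lies in $D_{1/2}$, and the discs bounded by the circles cover $D_{1/4}$.

Let $H$ be a primitive of $h$ such that $Pe^H/Q=1$ at one point of $\Sigma$. The logarithmic derivative of $Pe^H/Q$ is $W/(PQ)$, and by (12) its modulus on $\Sigma$ is at most $B^{C-\theta A}$. Fix $A$ so large that, after integration along $\Sigma$, both $Pe^H/Q$ and its reciprocal are within $B^{-4}$ of 1 on $\Sigma$. The maximum principle inside each circle then gives
$$|Q-Pe^H|\le CB^{-4}Q^*,\qquad|P-Qe^{-H}|\le CB^{-4}P^*\quad\text{on }D_{1/4}.\tag{13}$$

*Step 3: $e^H$ is a translation factor times a bounded function.* Put $\psi(y)=\log(Q^*/P^*)$. By (13), $|Pe^H|\le2Q^*$ and $|Qe^{-H}|\le2P^*$. Therefore
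$$|\operatorname{Re}H-\psi|\le\log2+\log\frac{P^*}{|P|}+\log\frac{Q^*}{|Q|}\quad\text{on }D_{1/4}.$$
For every $y$ and $s>0$, (b) shows that $\{x\in[0,3]:|P|\le e^{-s}P^*\}$ has measure at most $Ce^{-s/k}$. The same holds for $Q$. Hence $\iint_{D_{1/4}}|\operatorname{Re}H-\psi|\le C$.

Let $\chi$ be a fixed smooth radial probability density supported in $|z|\le1/8$. Since $\operatorname{Re}H$ is harmonic and $\psi$ does not depend on $x$,
$$\operatorname{Re}h=\partial_x\operatorname{Re}H=(\partial_x\chi)\star(\operatorname{Re}H-\psi)\quad\text{on }D_{1/8}.$$
So $|\operatorname{Re}h|\le C$ there. The Borel–Carathéodory inequality gives $|h-i\vartheta|\le C$ on $D_{1/16}$, where $\vartheta=\operatorname{Im}h(2)\in[-B,B]$.

Set $G=e^{H-i\vartheta z}$. By (b) there is a real point of $D_{1/16}$ at which $|P|\ge c$, and at this point $|G|\le2/c$. Since $|G'/G|\le C$, we conclude that $|G|\le C$ on $D_{1/16}$.

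*Step 4: comparison of the masses.* Let $\bar\mu$ be $\mu$ shifted by $\vartheta$, with characteristic function $\bar P=e^{i\vartheta z}P$. Let $I$ be an open interval free of atoms of $\bar\mu$ and $\nu$. If all atoms lie on one side of $I$, then $F_{\bar\mu}=F_\nu$ on $I$. Otherwise let $\bar P_-$ and $Q_-$ collect the terms of $\bar P$ and $Q$ that belong to atoms on the left of $I$.

The sum $Q-G\bar P$ has frequencies in $[-2B,2B]$ and coefficients bounded by $C$ on $D_{1/16}$. By (13) it is $O(B^{-4})$ at the real points of this disc. Lemma 3 with $r=1/32$ gives
$$|Q_--G\bar P_-|\le C\big(B^{-3}+e^{-|I|/128}\big)$$
at the real points of $D_{1/32}$. A bound of the same form then holds there for
$$Q_-\bar P-\bar P_-Q=(Q_--G\bar P_-)\bar P-\bar P_-(Q-G\bar P).$$
The left side is an exponential sum with constant coefficients and at most $k^2$ terms. Its value at 0 is the value of $F_\nu-F_{\bar\mu}$ on $I$. So (b) yields
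$$|F_\nu-F_{\bar\mu}|\le C\big(B^{-3}+e^{-|I|/128}\big)\quad\text{on }I.\tag{14}$$

Integrating (14) over the gaps between the atoms gives $\mathcal W(\bar\mu,\nu)\le C$. The assumption on the means now forces $|\vartheta|\le C$.

Finally let $I$ be free of atoms of $\mu$ and $\nu$. If $|I|>|\vartheta|$, apply (14) to $I\cap(I+\vartheta)$. This interval has length $|I|-|\vartheta|$, and on it $F_{\bar\mu}=F_\mu$. If $|I|\le|\vartheta|$, the claim holds trivially once $C$ is large enough. □

For the lower bounds we absorb the mixing distribution into the exponential factors of (2). The tool is a Padé-type approximant, that is, one with a prescribed denominator [2]. A Chebyshev denominator keeps all its zeros real. For a power series $u=\sum u_lz^l$ write $\|u\|_r=\sum|u_l|r^l$. This norm is submultiplicative.

**Lemma 4** *Let $N\ge1$ be an integer, and let $A,r>0$ with $Ar\ge1$. Let $u$ be a real power series with $u(0)=0$ and $\|u\|_r\le\frac14e^{-N/(Ar)}$. Then there are $a_j,a_j'\in(-A,A)$ such that*
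$$v(z)=\sum_{j=1}^N\log\frac{1-a_j'z}{1-a_jz}\tag{15}$$
*satisfies $u-v=O(z^{N+1})$ and $\|u-v\|_{1/(2A)}\le3\cdot2^{-N}$.*

**Proof of lemma 4:** By scaling we may assume $A=1$. Put $\delta=1/r\le1$ and write $e^u=1+\sum_{l\ge1}e_lz^l$. Then
$$\sum_l|e_l|\delta^{-l}\le e^{\|u\|_r}-1<\tfrac12e^{-N\delta}.$$
Let $T_N(w)=\sum\tau_iw^i$ be the Chebyshev polynomial, and let $a_1,\dots,a_N$ be its zeros. We have $|T_N(0)|\le1$, $|T_N'(0)|\le N$ and $T_N^{(i+2)}(0)=(i^2-N^2)T_N^{(i)}(0)$. Hence $|\tau_i|\le N^i/i!$.

The polynomial part of the expansion of $T_N(w)e^{u(1/w)}$ at infinity is $T_N+S$, where
$$S=\sum_{l=1}^Ne_lU_l,\qquad U_l(w)=\sum_{i\ge l}\tau_iw^{i-l}=w^{-l}\Big(T_N(w)-\sum_{i<l}\tau_iw^i\Big).$$
Let $w\in[-1,1]$. Use the first expression for $U_l$ if $|w|\le\delta$, and the second otherwise. In both cases
$$\delta^l|U_l(w)|\le1+\sum_i|\tau_i|\delta^i\le2e^{N\delta}.$$
So $|S|<1$ on $[-1,1]$. Since $T_N$ alternates between $\pm1$ at $N+1$ points, $T_N+S$ has $N$ zeros $a_j'$ in $(-1,1)$. It has the same leading coefficient as $T_N$. Substituting $w=1/z$ gives
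$$\prod_j(1-a_j'z)=e^{u(z)}\prod_j(1-a_jz)+O(z^{N+1}).$$
Thus $u-v=O(z^{N+1})$, and
$$\|u-v\|_{1/2}\le2^{-N-1}\|u\|_1+\sum_{l>N}\frac{2N}l2^{-l}\le3\cdot2^{-N}.\qquad\square$$

**Theorem 4** *There are absolute constants $n_0,C$ with the following property. Let $n\ge n_0$, $L=\log n$, $1/n\le\eta\le1$ and $r=300L^{3/2}/\log(L/\eta)$. Let $\mu$ be any probability measure with $\int e^{r|x|}d\mu\le1+\eta/2$. Then there are $g,g_0\in PF_\infty$, with $g$ not necessarily centered, such that $g\star\mu$ and $g_0$ have mean 0 and variance 1, and*
$$\|g\star\mu-g_0\|_{L^1}\le Cn^{-2}.$$

**Proof of theorem 4:** The series $u(z)=\log\int e^{zx}d\mu$ satisfies $\|u\|_r\le-\log(1-\eta/2)\le\eta$. Set
$$N_1=\lceil120\sqrt L\rceil,\quad A_1=\frac1L,\quad M=\lceil L\rceil,\qquad N_2=\lceil5L\rceil,\quad A_2=\frac1{8\sqrt L}.$$

Suppose first that $\eta<1/L$. Then $\log(L/\eta)\le2\log(1/\eta)\le2L$. Hence $A_2r\ge1$ and $N_2/(A_2r)\le\frac13\log(1/\eta)$. As $\eta\le\frac14\eta^{1/3}$, lemma 4 applies to $u$ with $(N_2,A_2,r)$. Call the resulting function $v$.

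If $\eta\ge1/L$, we approximate in two stages. Now $r\ge150L^{3/2}/\log L$, so $A_1r\ge1$ and $N_1/(A_1r)\le0.9\log L$. As $\|u/M\|_r\le1/L$, lemma 4 applies to $u/M$ with $(N_1,A_1,r)$. It gives $v_1$ with
$$\|u-Mv_1\|_{L/2}\le3M2^{-N_1}\le\tfrac14e^{-81\sqrt L}.$$
Since $A_2L/2\ge1$ and $N_2/(A_2L/2)\le81\sqrt L$, the lemma applies again, to $u-Mv_1$ with $(N_2,A_2,L/2)$. It gives $v_2$, and we set $v=Mv_1+v_2$.

In both cases $v$ is a finite sum of the form (15), with terms repeated according to their multiplicity, and
$$u-v=O(z^3),\qquad\|u-v\|_{4\sqrt L}\le3n^{-3},\qquad\sum a_j^2\le MN_1A_1^2+N_2A_2^2\le\tfrac12 .$$
Put $\sigma^2=1-\sum a_j^2$ and $m=\sum a_j$. Define $g_0,g\in PF_\infty$ by
$$\phi_{g_0}(t)=\frac{e^{-\sigma^2t^2/2-imt}}{\prod(1-ia_jt)},\qquad\phi_g(t)=\frac{e^{-\sigma^2t^2/2-imt}}{\prod(1-ia_j't)} .$$
Then $\phi_{g\star\mu}(t)=\phi_{g_0}(t)e^{(u-v)(it)}$ for $|t|\le4\sqrt L$. So $g\star\mu$ has the same mean and variance as $g_0$, namely 0 and 1.

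Both characteristic functions are bounded by $e^{-t^2/4}$. Fourier inversion, with the integral split at $|t|=4\sqrt L$, gives $\sup|g\star\mu-g_0|\le Cn^{-3}$. Integrate this over $[-n,n]$ and use Chebyshev's inequality outside. □

**Proof of theorem 3:** Write $p=p_n$. For part (1) it suffices to treat $\Delta=\rho(n,p)/(2400k^2)$, because $\mathcal F_k(p,\Delta)$ grows as $\Delta$ decreases. Let $\mu$ put mass $p$ on each of $\Delta,2\Delta,\dots,(k-1)\Delta$, and the remaining mass on 0.

Take $\eta=\sqrt p$ in theorem 4, which is permitted if $\kappa\le1$. Since $\log(p^{-1}\log n)\le2\log(\eta^{-1}\log n)$, we have $rk\Delta\le\log(1/p)/(4k)$. By convexity of the exponential function,
$$\int e^{r|x|}d\mu-1\le kp\big(p^{-1/(4k)}-1\big)\le kp\,\frac{p^{-1/2}}{2k}=\frac\eta2 .$$
Theorem 4 provides $f=g\star\mu\in\mathcal F_k(p,\Delta)$ and $g_0\in PF_\infty$ whose $n$-fold products are within $O(1/n)$ in total variation. The probabilities of declaring mixing under $f$ and under $g_0$ therefore differ by $O(1/n)$. This proves (1).

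For part (2) set $\varepsilon_1=2n^{-1/3}$. By (7) it suffices to show that, for all large $n$, there is no pair $f=g\star\mu\in\mathcal F_k(p,\Delta_n)$ and $\tilde f=\tilde g\star\nu\in\mathcal M_{k-1}$ with $d(f,\tilde f)\le\varepsilon_1$. Suppose there is such a pair. By affine invariance we may assume that $f$ has mean 0 and variance 1.

We first reduce to the case where $\tilde f$ has bounded second moment. It gives mass at least $1/2$ to $[-2,2]$, so $\sup\tilde g\ge\sup\tilde f\ge1/8$. A log-concave density is bounded by the reciprocal of its standard deviation [11, Lemma 5.5]. Hence $\operatorname{sd}(\tilde g)\le8$, and $\tilde g$ gives mass at least $3/4$ to $[-16,16]$. An atom $s$ of $\nu$ with weight $q$ and $|s|>16$ therefore satisfies
$$\tfrac34q\le(|s|-16)^{-2}+2\varepsilon_1 .$$
So every atom of weight $q\ge4\varepsilon_1$ has $qs^2\le18^2$. Transfer the other weights to the heaviest atom. The new $\tilde f\in\mathcal M_{k-1}$ has second moment at most $C$, and $d(f,\tilde f)\le(4k+1)\varepsilon_1\le n^{-1/4}$.

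After a change of scale depending only on $k$, theorem 1 applies with $\varepsilon=n^{-1/4}$ and $b=p^{-1}\log n$, provided $\kappa$ is small enough. The $k$ open intervals of length $\Delta_n$ centered at the atoms of $\mu$ are disjoint. So one of them contains no atom of $\nu$, and at its center $F_\mu-F_\nu$ jumps by at least $p$. Applying (4) to its two halves gives
$$p\le C\exp\Big(-c\Delta_n\frac{(\log n)^{3/2}}{\log b}\Big)+\frac{2p}{\log n}=Cp^{\,c\Delta_n/\rho(n,p)}+\frac{2p}{\log n}.$$
Since $p\le1/2$, this is false for large $n$ once $\Delta_n/\rho(n,p)$ exceeds a constant depending only on $k$. □

**Proof of theorem 2:** The first claim in (1) is (7). The second is trivial if $K(f)=1$. If $K(f)=k\ge2$, then $f\in\mathcal F_k(p,\Delta)$ for some fixed $p,\Delta>0$, and theorem 3(2) applies.

For the upper bound in (2) we use a minimum distance estimator, as in [9]. Fix a $d$-dense sequence in $\mathcal M_k^1$. Take its first element whose distance from $F_n$ is within $n^{-1/3}$ of the infimum, and let $\hat\mu$ be the mixing distribution of this element. By (7), the element is within $3n^{-1/3}$ of $f$, except on an event of probability at most $2\exp(-2n^{1/3})$. Outside this event theorem 1 applies, and on it $\mathcal W(\hat\mu,\mu)\le2$.

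For the lower bound apply theorem 4 with $\eta=1$ and $\mu=\frac12(\delta_{-D}+\delta_D)$, where $D=1/(3r)$. Since $\mu$ has mean zero, so does $g$. The densities $g\star\mu$ and $g_0\star\delta_0$ lie in $\mathcal M_k^1$, and their $n$-fold products are within $O(1/n)$ in total variation. Moreover
$$\mathcal W(\mu,\delta_0)=D=\frac{\log\log n}{900(\log n)^{3/2}} .$$
By Le Cam's two-point argument, every estimator has risk at least $(1-o(1))D/2$ at one of the two. □

**Proof of proposition 1:** By (7) it suffices to show that the class has positive $d$-distance from $PF_\infty$. Suppose it does not. The class is weakly compact, so there are $g_j\in PF_\infty$, not necessarily centered, that converge weakly to a density $f$ on $[0,1]$.

Eventually $g_j$ gives mass at least $1/2$ to $[0,1]$. Then $\operatorname{sd}(g_j)\le2$ by the bound from [11], and the means are bounded by Chebyshev's inequality. Integrating (3) along rays from 0 shows that the functions $\log\phi_{g_j}$ are locally uniformly bounded in $\operatorname{Re}z>0$. By Montel's theorem and the identity theorem, the entire function $\phi_f$ has no zeros there.

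By symmetry $\phi_f$ has no zeros in $\operatorname{Re}z<0$, and it is positive on the imaginary axis. Being of exponential type, it must equal $e^{i\vartheta z}$ for some $\vartheta$, by Hadamard's factorization theorem. This is impossible for a density. □
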